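\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,a4wide,enumitem,hyperref}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Rank learning in the proportional limit]{Deep linear neural networks in the proportional limit learn the rank of the target}
\author{Claude}
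\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the depth of a linear network with independent Gaussian weights grows in proportion to its width, the prior converges to a mixture of Gaussians with dependent outputs. We determine what this dependence allows the posterior to learn. Let $a$ be the ratio of depth to width, and consider $t$ observations of a target of rank $r$, with $t$ larger than the input and output dimensions. For every design, the cumulative prediction loss exceeds that of an oracle which knows the singular values of the target by $O(a(r+a^{-1}\log t)^3)$. For regression with whitened inputs this order is attained, and we find the exact constant at fixed rank. Moreover, the posterior mean asymptotically attains the minimax risk of reduced-rank regression, with the sharp constant and without knowledge of the rank. Finally, we compute the evidence to leading order. The parameters become active gradually, as the logarithm of the sample size crosses the Lyapunov exponents of the network. This gives the crossover to singular learning theory and an explicit optimal ratio of depth to width.
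\end{abstract}

\maketitle

\section{Introduction}

In a Bayesian neural network the architecture acts through the prior that it induces on functions. If the weights are independent Gaussians and the width diverges at fixed depth, this prior becomes a Gaussian process, the NNGP \cite{Neal,Lee}. Its output coordinates are independent, so data on one output carry no information about another.

The picture changes when the depth $L$ is proportional to the width $N$ \cite{HaninNica,Hanin,LNR}. For linear networks, Bassetti, Ladelli and Rotondo \cite{BLR}, starting from the Wishart representation of \cite{BGIPR}, proved that the prior and the posterior converge to explicit mixtures of Gaussians when $L/N\to a>0$. They observed that the outputs are then dependent and that their posterior covariance involves the labels. This leaves open whether the dependence learned is the right one, and how much it improves prediction. The natural test is a target of low rank, for which many outputs depend on a few common features of the input.

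Exact results on the posterior of deep linear networks are available for one output \cite{HZ}. For several outputs, the analyses of \cite{LS,BGIPR,Gawade} describe the posterior through order parameters or most probable kernels. For deep nonlinear networks, \cite{HJ} gives a first-order expansion in the effective depth. Singular learning theory \cite{Watanabe} gives the evidence of a \emph{fixed} linear network as the sample size diverges \cite{AW,Aoyagi,LR}, and \cite{Tian} has recently computed the constant term for the zero target. For wide networks this theory predicts the same leading term as for ordinary regression, whatever the depth and the rank. A preference of depth for low rank is familiar in gradient descent \cite{Arora}. In statistics, rank adaptation is obtained from priors designed for the purpose \cite{Alquier,MK}, or from tuned shrinkage of singular values \cite{GD}.

We show that the standard Gaussian prior, at any ratio $a>0$, is asymptotically as good as an oracle that knows all the singular values of a low-rank target. The total excess loss is polylogarithmic at fixed rank, for every design, including matrix completion (Theorem \ref{thm:oracle}). For whitened inputs the posterior mean is asymptotically minimax with the sharp constant (Theorem \ref{thm:mean} and Corollary \ref{cor:minimax}), and the excess loss follows an exact cubic law in the logarithm of the sample size (Theorem \ref{thm:sharp}). We then give a formula for the evidence (Theorem \ref{thm:evidence}). It shows that the prediction of singular learning theory sets in only at sample sizes exponential in $a$ times the dimension, and it identifies the best ratio of depth to width (Corollary \ref{cor:depth}). All results are proved for finite networks and pass to the limit of \cite{BLR}.

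The proofs start from the triangular factorization used in \cite{BLR}. Comparing singular values with the diagonal of this factorization is a classical idea, see \cite{Newman,HP}. We also use the prior-mass bound on cumulative loss \cite{Barron} and the relation between entropy and mismatched estimation \cite{Verdu}. The main new ingredient is a small-ball estimate around a prescribed spectrum that is uniform in the dimensions (Theorem \ref{thm:prior}).

\section{Setting of the problem}

\subsection{Bayesian deep linear networks}
Consider a linear network with $d$ inputs, $D$ outputs and $L$ hidden layers of width $N$:
\[
f(x)=\frac{Bx}{\sqrt d},\qquad B=N^{-L/2}\,W^{(L)}\cdots W^{(0)}\in\RE^{D\times d}.
\]
All weights are independent standard normals. We write $\Pi$ for the law of $B$ and $a=L/N$. The law $\Pi$ is invariant under left and right multiplication by orthogonal matrices. In the NNGP limit the entries of $B$ are independent standard normals.

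The problems below are symmetric under transposition, so we take $D\le d$. We assume throughout that $N\ge\max(D,3)$. The norm $\|\cdot\|$ is the Frobenius norm and $s_1\ge s_2\ge\dots$ are singular values. Set
\[
\lambda_i(B)=\frac{s_i(B)^2}{Dd},\qquad \lambda(B)=(\lambda_i(B))_{i\le D},\qquad \lambda_{>r}(B)=\sum_{i>r}\lambda_i(B),
\]
so that $\E\sum_i\lambda_i(B)=1$. The letters $c,C$ denote positive constants. They are universal in non-asymptotic statements, and otherwise may depend on the constants in the hypotheses.

A \emph{design} is a finite family of $D\times d$ matrices $\Xi_\mu$. Given $B$, the labels $y_\mu$ are independent with laws $\mathsf p(\cdot\,|\langle\Xi_\mu,B\rangle)$. We assume that
\begin{equation}\label{lik}
\KL\big(\mathsf p(\cdot|z)\,\|\,\mathsf p(\cdot|z')\big)\le\frac\beta2(z-z')^2,\qquad\text{and set}\quad t=\beta\sum_\mu\|\Xi_\mu\|^2 .
\end{equation}
This covers Gaussian noise of variance $1/\beta$ and logistic regression. Observing output $k$ at input $x$ corresponds to $\Xi=e_kx^\top/\sqrt d$, so each output may have its own inputs. Matrix completion corresponds to $\Xi=e_ke_j^\top$.

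In the \emph{whitened model} all outputs are observed, with Gaussian noise, at $P$ inputs such that $\sum_\mu x_\mu x_\mu^\top=PI_d$. A sufficient statistic is then
\begin{equation}\label{white}
Y=\sqrt n\,B+G,\qquad n=\beta P/d,
\end{equation}
where $G$ has independent standard normal entries. Here $t=nDd$.

\subsection{Triangular representation of the prior}
For real $u<N+1$, let $\mu_u$ be the Gamma law with shape $(N+1-u)/2$ and rate $N/2$. A \emph{Bartlett matrix} is a lower triangular $D\times D$ matrix $V$ with independent entries, where $V_{ii}>0$, $V_{ii}^2\sim\mu_i$ and $V_{ji}\sim\CN(0,1/N)$ for $j>i$. It is the Cholesky factor of a Wishart matrix with mean $I$ and $N$ degrees of freedom.

\begin{proposition}[\cite{BGIPR,BLR}]\label{prop:rep}
The matrix $B$ has the law of $\bar VZ$, where $\bar V=V^1\cdots V^L$ is a product of independent Bartlett matrices and $Z$ is an independent $D\times d$ standard normal matrix.
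\end{proposition}

The references assume $N>D$. The identity follows by applying Gram--Schmidt to the rows, one layer at a time, and this works for $N=D$ too. The law of $\bar Q=\bar V\bar V^\top$ is invariant under orthogonal conjugation.

With $\psi$ the digamma function, define
\[
\tau(u)=L\Big[\log\frac N2-\psi\Big(\frac{N+1-u}2\Big)\Big]\quad(u<N+1),\qquad \tau(u)=+\infty\quad(u\ge N+1).
\]
The numbers $\tau(i)=-\E\log\bar V_{ii}^2$ are, up to the factor $-2L$, the Lyapunov exponents of \cite{Newman}. On $(-\infty,N+1)$ the function $\tau$ is an increasing convex bijection onto $\RE$, with $\tau(0)<0<\tau(1)$. Moreover
\begin{equation}\label{taulin}
\tau(u)=au+O\Big(\frac{a(1+u^2)}N\Big),\qquad \tau'(u)=a+O\Big(\frac{a(1+u)}N\Big),\qquad 0\le u\le \frac N2+1 .
\end{equation}

\subsection{The oracle}
Fix a target $B^*$. Let $\MM$ be the law of the data when $B\sim\Pi$. Let $\MM^*$ be their law when $B=UB^*U'^\top$, with $U,U'$ independent Haar orthogonal matrices. The \emph{oracle} is the Bayes procedure for this second prior, which knows all the singular values of $B^*$. The \emph{regret} of the network is
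\begin{equation}\label{regret}
\CR=\KL(\MM^*\|\MM)=\sum_\mu\E_{\MM^*}\KL\big(\MM^*(dy_\mu|y_{<\mu})\,\|\,\MM(dy_\mu|y_{<\mu})\big).
\end{equation}
Thus, on average over the singular vectors of the target, no predictor has a cumulative logarithmic loss smaller than that of the network by more than $\CR$.

In the whitened model no average is needed. Let $\PP_{B^*}$ be the law of \eqref{white} at $B=B^*$, and put
\[
F(n)=\KL(\PP_{B^*}\|\MM),\qquad F^*(n)=\KL(\PP_{B^*}\|\MM^*).
\]
Up to a term that does not depend on the prior, $F$ is minus the expected log-evidence. By invariance, $F=F^*+\CR$. We write $\mse(n)=\E_{B^*}\|\E[B|Y]-B^*\|^2$ for the risk of the posterior mean of the network, and $\mse^*(n)$ for that of the oracle. The latter is the smallest risk at $B^*$ of any orthogonally equivariant estimator. In particular it is a lower bound for every singular value shrinkage rule, even one tuned to $B^*$.

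\section{Main results}

The case $B^*=0$ suggests what to expect. In the proportional limit the variables $\log\bar V_{ii}^2$ are independent with laws $\CN(-ai,2a)$, see \cite{BLR}. For the squared outputs to be of size $e^{-M}$, all these variables should lie below $-M$. Those with $i>M/a$ do so anyway, and the others cost
\[
\sum_{i\le M/a}\frac{(M-ai)^2}{4a}\approx\frac{M^3}{12a^2}
\]
in log-probability, however large $D$ is. Keeping $r$ of them near zero should cost a further $\sum_{i\le r}ai^2/4\approx ar^3/12$. The results below justify this count, which ignores the off-diagonal entries.

\subsection{Prior asymptotics}
For $1\le r\le D$ and $M\ge1$ set
\[
K=r+\frac Ma,\qquad \varepsilon=\sqrt{\frac rK}+\frac KN+\frac1{\sqrt M}.
\]

\begin{theorem}[mass of a spectrum]\label{thm:prior}
There are universal constants $c,C$ with the following property. Let $\lambda^*\in\RE_+^D$ be nonincreasing with $\lambda^*_i=0$ for $i>r$. If $\max(d,\lambda_1^*)\le e^{3M}$ and $K\le cN$, then
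\[
-\log\Pi\Big(\sum_{i\le D}|\lambda_i(B)-\lambda_i^*|\le e^{-M}\Big)\le\frac{aK^3}{12}(1+C\varepsilon).
\]
\end{theorem}

Note that $\varepsilon\le3$, so the right side is always $O(ar^3+M^3/a^2)$.

\subsection{Posterior asymptotics}

\begin{theorem}[oracle inequality for every design]\label{thm:oracle}
Assume \eqref{lik}. Let $B^*$ be any matrix and let $M\ge1$ satisfy $\max(t,d,\|B^*\|)\le e^M$. For every $1\le r\le D$ such that $K\le cN$,
\[
\CR\le\frac{aK^3}{12}(1+C\varepsilon)+\frac t2\,\lambda_{>r}(B^*).
\]
\end{theorem}

For example, fix $a$ and $\beta$, and reveal of the order of $d$ noisy entries of a $d\times d$ matrix with fixed rank and entries of order one. By \eqref{regret}, the average divergence between the predictive laws of the oracle and of the network is $O(d^{-1}\log^3d)$, for every width $N\ge d$. Under the NNGP, the posterior of an unobserved entry equals its prior.

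In the whitened model the cumulative bound can be turned into a bound at each sample size.

\begin{theorem}[the posterior mean]\label{thm:mean}
In the model \eqref{white}, if $\rank B^*\le r$ with $r\ge1$, then for every $0<s\le1$
\[
\mse(n)\le\mse^*(ne^{-s})+\frac1n\Big[\frac{2\CR}s+Cs\Big(rd+\frac Da+\CR\Big)\Big].
\]
\end{theorem}

\begin{corollary}[sharp adaptation to the rank]\label{cor:minimax}
Let $L/N\to a_0\in(0,\infty)$ and $d\to\infty$. Assume $r=o(\sqrt d)$, $M=o(d^{1/3})$, $r+M=o(N)$ and $\max(d,nDd)\le e^M$. Then, uniformly over all $B^*$ with $\rank B^*\le r$ and $\|B^*\|\le e^M$,
\[
\mse(n)\le\mse^*\big((1-o(1))n\big)+o\Big(\frac{rd}n\Big)\le(1+o(1))\,\inf_{\hat B}\ \sup_{\rank B\le r}\E_B\|\hat B-B\|^2 .
\]
\end{corollary}

No lower bound on the nonzero singular values is required. The minimax risk on the right is of order $rd/n$, whereas the risk of the NNGP is at least $Dd/(4n)$ for $n\ge1$.

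The next result shows that both terms $ar^3$ and $M^3/a^2$ are necessary, and that the posterior concentrates near matrices of the correct rank.

\begin{theorem}[the cubic law]\label{thm:sharp}
In the model \eqref{white} put $M=\log(n\sqrt{Dd})$. Let $L/N\to a_0\in(0,\infty)$, and let $n$ be bounded away from zero. Suppose that $B^*$ has rank $r\ge1$ and that $c_0/r\le\lambda_i(B^*)\le C_0$ for $i\le r$, with fixed $c_0,C_0>0$. If $D\to\infty$, $r+M=o(D)$ and $r^4=o(nDd)$, then
\[
\CR\ge(1-o(1))\,\frac a{12}\Big[r^3+\Big(\frac Ma-r\Big)_+^3\Big].
\]
If in addition $r=o(M)$, then
\[
\CR=(1+o(1))\,\frac{M^3}{12a^2}\qquad\text{and}\qquad \E_{B^*}\,\Pi\big(\lambda_{>r}(B)>M^6e^{-M}\,\big|\,Y\big)\to0 .
\]
\end{theorem}

For $D=d$ the regret is therefore asymptotic to $\frac1{12}(N/L)^2\log^3(\beta P)$.

\subsection{Explicit expression of the evidence under a Gaussian likelihood}
We now let $\log n$ be as large as $aD$, or larger. Define
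\begin{equation}\label{defF}
\CF(M)=\frac{r(D+d-r)}2M+\frac12\sum_{i=1}^r\int_0^i\tau(u)_+\,du+\frac12\sum_{i=r+1}^D\int_i^{i+d-r}\big(M-\tau(u)\big)_+\,du .
\end{equation}

\begin{theorem}[the evidence]\label{thm:evidence}
In the model \eqref{white} let $M=\log n\to\infty$. The quantities $L,N,D,d,B^*$ and $r=\rank B^*\ge1$ may vary with $n$. Assume, for a fixed $C_0$, that
\begin{enumerate}[label=(\roman*)]
\item $\log d=o(M)$, and $|\log s_i(B^*)|\le C_0\log(2d)$ for $i\le r$;
\item $\log(2d)\le C_0\,ad$ and $ar\le C_0M$;
\item either $N\ge2(D+d)$ or $M\le C_0L$.
\end{enumerate}
Then $F(n)=(1+o(1))\,\CF(\log n)$.
\end{theorem}

A regular model with $p$ parameters has $F\sim\frac p2\log n$. The effective number of parameters of the network is thus
\begin{equation}\label{defp}
p(M)=2\CF'(M)=r(D+d-r)+\sum_{i=r+1}^D\min\big\{(\tau^{-1}(M)-i)_+,\ d-r\big\}.
\end{equation}
Suppose that $N\gg D+d$, so that $\tau(u)\approx au$. The $r(D+d-r)$ parameters of a matrix of rank $r$ are always counted. Each remaining entry $(i,j)$, with $i,j>r$, becomes active while $\log n$ crosses the interval $[a(i+j-r-1),a(i+j-r)]$. The value $p=Dd$ of singular learning theory is reached only at $\log n\approx a(D+d-r)$. For $N=D=d$, the limit of \eqref{defp} as $M\to\infty$ is $r(2N-r)+(N-r)(N-r+1)/2$. This agrees with twice the learning coefficient of very deep networks in \cite{Aoyagi,LR}.

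\begin{corollary}[optimal depth]\label{cor:depth}
Fix $D$, $d$ and $B^*$ of rank $r$, with $2\le 2r\le D$. Let $n,N\to\infty$ with $L/(N\log n)\to\alpha\in(0,\infty)$. Then $F(n)/\log n$ converges, and the limit is minimal exactly at $\alpha=1/v_r$, where $v_r$ is the positive root of
\[
\sum_{i>r}(v^2-i^2)_+=\sum_{i\le r}i^2 .
\]
One has $v_1=\sqrt5$, and $v_r\sim3r/2$ as $r\to\infty$.
\end{corollary}

For large rank, the evidence thus selects $L/N\approx2\log n/(3r)$.

\begin{remark}
None of the results places an upper bound on $N$. Theorem \ref{thm:prior} passes to the limit prior of \cite{BLR} by the portmanteau theorem, and Theorem \ref{thm:oracle} follows from it. In the whitened model, $F$, $\CR$ and $\mse$ converge to their values for the limit prior by dominated convergence. Hence the other estimates of these quantities hold for that prior too.
\end{remark}

\begin{remark}
The exact constants and the bound at each sample size are proved for the whitened model only. For general designs we prove the cumulative upper bound.
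\end{remark}

\section{Proofs}

The standard facts (P1)--(P4) are collected in Appendix \ref{appA}.

\subsection{Preliminary computations}
The moments of the Gamma law give, for $u<N+1$,
\begin{equation}\label{tilt}
\E\,\bar V_{ii}^{-(u-i)}=\exp\Big(\frac12\int_i^u\tau(v)\,dv\Big),\qquad
L\,\KL(\mu_u\|\mu_i)=\frac12\int_i^u\big(\tau(u)-\tau(v)\big)\,dv .
\end{equation}
From $\log x-1/x\le\psi(x)\le\log x\le\psi(x+\frac12)$ we get
\begin{equation}\label{taubd}
0\le\frac{\tau(u)}L-\log\frac N{N+1-u}\le\frac2{N+1-u},\qquad e^{-\tau(u)/L}\ge1-\frac uN .
\end{equation}

We shall change the laws of the diagonal entries. The first lemma controls the effect on the whole product.

\begin{lemma}\label{lem:paths}
Let $V^1,\dots,V^m$ be lower triangular $D\times D$ matrices whose entries are all independent, with law $\CN(0,1/N)$ below the diagonal. Let $w>0$ and $A_j\ge1$, and let $J$ range over the intervals of $\{1,\dots,m\}$.
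\begin{enumerate}[label=(\alph*)]
\item Let $k\le D$ and $i\le k+1$. If $k<D$, assume that $w\ge1-k/N$ and $(V^\ell_{jj})^2\sim\mu_j$ for $j>k$. Assume that $\prod_{\ell\in J}\E(V^\ell_{jj})^2\le A_jw^{|J|}$ for $i\le j\le k$. Then, for every fixed $X$,
\[
\E\sum_{j\ge i}s_j(XV^1\cdots V^m)^2\le\|X\|^2\,w^m\,e^{2\sqrt{km/(Nw)}}\prod_{j\le k}A_j .
\]
This holds whatever the law of the entries in the first $i-1$ columns.
\item Assume $w\le3$ and $\prod_{\ell\in J}\E(V^\ell_{jj})^{-2}\le A_jw^{|J|}$ for $j\le r$. Then the upper left $r\times r$ block $T$ of $V^1\cdots V^m$ satisfies
\[
\E\|T^{-1}\|^2\le r\,w^m\,e^{6+5\sqrt{rm/N}}\prod_{j\le r}A_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum of squared singular values is at most the total squared norm of the columns $j\ge i$. Let $c_j^\ell$ be the expected squared norm of column $j$ of $XV^1\cdots V^\ell$. Then
\[
c_j^{\ell}=\E(V^\ell_{jj})^2\,c_j^{\ell-1}+\frac1N\sum_{j'>j}c_{j'}^{\ell-1}.
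\]
In particular $\sum_{j>k}c_j^\ell$ is multiplied by exactly $1-k/N$ at each step, so the indices $j>k$ can be merged into one state. Expand the recursion as a sum over nonincreasing paths of states. From a given initial state there are at most $\binom kh\binom mh$ paths with $h$ jumps, each of weight at most $N^{-h}w^{m-h}\prod A_j$. Conclude with $\sum_hx^h/(h!)^2\le e^{2\sqrt x}$.

(b) For a lower triangular $V$,
\[
(V^{-1})_{ji}=\sum_{h\ge0}\ \sum_{j=j_0>\dots>j_h=i}(-1)^h\,\frac{V_{j_0j_1}\cdots V_{j_{h-1}j_h}}{V_{j_0j_0}\cdots V_{j_hj_h}} .
\]
So each entry of $T^{-1}$ is a sum over paths that may jump several times in one layer. Distinct paths use distinct sets of off-diagonal entries, hence are orthogonal. A path with $h$ jumps contains $m+h$ distinct diagonal factors, and those of a given index occupy an interval of layers. Therefore, for $0<y<1$,
\[
\frac{\E\|T^{-1}\|^2}{rw^m\prod A_j}\le\sum_h\binom rh\binom{m+h-1}h\Big(\frac wN\Big)^h\le\Big(1+\frac w{Ny}\Big)^r(1-y)^{-m}.
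\]
Take $y=\min\{1/2,\sqrt{r/(Nm)}\}$ and use $r\le N$.
\end{proof}

The second lemma steers a Wishart chain to a given point. Let $\CW_\nu(\Sigma)$ be the $r\times r$ Wishart law with $\nu$ degrees of freedom and mean $\Sigma$.

\begin{lemma}\label{lem:steer}
Let $N\ge2r+2$, $\delta=m/N$ and $0<\epsilon\le1$. Let $I\le\Sigma_0\le e^xI$ with $x\le C_0m$. There is a law for $(\Sigma_1,\dots,\Sigma_m)$ under which
\[
\E\tr(\Sigma_m+\Sigma_m^{-1}-2I)\le Cr\epsilon^2,\qquad \E\tr\Sigma_\ell^{-1}\le re^{4r\delta}\quad(\ell\le m).
\]
Its relative entropy with respect to the chain $\Sigma_{\ell+1}\sim\CW_N(\Sigma_\ell)$ is at most
\[
C\big(rx^2/\delta+r^3\delta+r^2\log(2/\epsilon)\big).
\]
Here $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $\kappa=(r+1)/(N-r-1)\le\min(1,4r/N)$. Draw $\Sigma_{\ell+1}$ from $\CW_N(\Sigma_\ell^{1-\theta_\ell})$, with deterministic $\theta_\ell\in[0,1]$ to be chosen. Define $\rho_\ell\ge0$ by
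\[
2r\cosh\rho_\ell=\E\tr(\Sigma_\ell+\Sigma_\ell^{-1}).
\]
For $\theta\in[0,1]$, the quantity $\cosh(\theta\rho)$ is a concave function of $\cosh\rho$. So (P1) and Jensen's inequality give
\begin{equation}\label{rho}
\cosh\rho_{\ell+1}\le(1+\kappa)\cosh\big((1-\theta_\ell)\rho_\ell\big).
\end{equation}
They also show that step $\ell$ contributes to the relative entropy
\begin{equation}\label{stepcost}
\frac N2\,\E\tr\big(\Sigma_\ell^{-\theta_\ell}-I+\theta_\ell\log\Sigma_\ell\big)\le Nr\big(\cosh(\theta_\ell\rho_\ell)-1\big).
\end{equation}
Likewise $\E\tr\Sigma_{\ell+1}^{-1}\le(1+\kappa)\max(r,\E\tr\Sigma_\ell^{-1})$, which proves the bound on the inverses.

Put $b_j=x(j-1)/m+\sqrt{\epsilon^2+\kappa j}$. With $j=m-\ell$, choose $\theta_\ell$ so that $(1-\theta_\ell)\rho_\ell=\min(\rho_\ell,b_j)$. By \eqref{rho} and convexity of $\cosh$,
\[
\rho_{\ell+1}\le b_j+\kappa\coth b_j\le b_j+\kappa+\kappa/b_j .
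\]
Together with $\rho_0\le x$, this gives, for every $\ell$,
\[
\theta_\ell\rho_\ell\le\frac xm+\kappa+\frac{2\kappa}{\sqrt{\epsilon^2+\kappa j}}\le C .
\]
The sum of \eqref{stepcost} is thus at most $CNr[x^2/m+\kappa^2m+\kappa\log(1+\kappa m/\epsilon^2)]$, which is within the stated bound. If $\kappa\le\epsilon^2$, then $\rho_m\le C\epsilon$ and the proof is complete.

If $\kappa>\epsilon^2$, change the last step and draw $\Sigma_m$ from $\CW_{N'}(I)$, where $N'=\lceil N/\epsilon^2\rceil$. Both moment bounds hold by (P1). Also by (P1), this step costs at most $Cr^2\log(2/\epsilon)$ plus \eqref{stepcost} with $\theta_{m-1}=1$. Setting $\theta_{m-1}=1$ increases $\theta_{m-1}\rho_{m-1}$ by at most $b_1\le\sqrt{2\kappa}$, and $Nr\kappa\le4r^2$. So the stated bound still holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prior}}
For a Bartlett matrix $V$, the law of the singular values of $XV$ depends only on those of $X$. Hence the singular values of $X_\ell=X_0V^1\cdots V^\ell$ form a Markov chain. At any time we may replace $X_\ell$ by the diagonal matrix of its singular values. By Proposition \ref{prop:rep} and invariance of $ZZ^\top$, the vector $\lambda(B)$ has the law of the spectrum of $\bar QZZ^\top/(Dd)$. It is therefore distributed as $(s_i(X_L)^2)_i$, for $X_0=(ZZ^\top/(Dd))^{1/2}$.

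Put $H=aK=M+ar$. Raise each $\lambda_i^*$, $i\le r$, to at least $e^{-M}/(2r)$. It now suffices to reach accuracy $e^{-M}/2$, and $|\log\lambda_i^*|\le CH$ for $i\le r$. Let
\[
m_2=\lceil\varepsilon L/10\rceil,\qquad m_1=L-m_2,\qquad \delta=m_2/N .
\]
Since $\varepsilon L\ge H\ge1$ and $L\ge H/c$, we have $m_2\le\min(2\varepsilon,1/2)L$. We also use $\varepsilon H\ge\sqrt H$ and $\varepsilon^2\ge r/K$. In particular $\varepsilon aK^3\ge1$, so additive constants can be ignored.

By (P2), with probability at least $1/2$ we have $\|X_0\|^2\le4$ and $s_D(X_0)^2\ge e^{-CH}$. Fix such an $X_0$, and take it diagonal.

\smallskip
\emph{Step 1: separating the spectrum.} Let $k=\lceil(1+C_1\varepsilon)K\rceil$ and $y=C_2H$, with large constants $C_1,C_2$. For small $c$ we have $k\le N/2$. In each of the first $m_1$ layers, give $(V^\ell_{ii})^2$ the law $\mu_{k+1}$ for $r<i\le\min(k,D)$, and multiply the upper left $r\times r$ block by $e^{y/(2m_1)}$. By \eqref{tilt}, \eqref{taulin} and (P1), the relative entropy of this change is at most
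\[
\frac{\tau'(k+1)}4\sum_{j=1}^kj^2+C\,\frac{rNy^2}{m_1}\le\frac{aK^3}{12}(1+C\varepsilon).
\]
Let $T$ be the product of the modified upper left blocks. Under the new law,
\[
\E\sum_{i>r}s_i(X_{m_1})^2\le4e^{-km_1/N+3\sqrt{ak}},\qquad \E\|T^{-1}\|^2\le re^{4ar-y},\qquad \E\|X_{m_1}\|^2\le4e^y .
\]
The first bound is Lemma \ref{lem:paths}(a) with $w=1-k/N$. The second follows from (P1), and the third from $\E V^\ell(V^\ell)^\top\le e^{y/m_1}I$. With probability at least $1-1/(2H)$, none of the three variables exceeds $6H$ times its bound.

Now $km_1/N\ge(1+C_1\varepsilon/2-2\varepsilon)H$, while $\sqrt{ak}\le C\sqrt{C_1}\,\varepsilon H$ and $r\delta\le2\varepsilon H$. Also $s_r(X_{m_1})\ge s_D(X_0)/\|T^{-1}\|$. So, if $C_1$ and $C_2$ are large, the squared singular values $\lambda_i$ of $X_{m_1}$ satisfy on this event
\begin{equation}\label{sep}
\lambda_1^*\le\lambda_r\le\lambda_1\le e^{CH},\qquad b:=\sum_{i>r}\lambda_i\le\frac1{120}\,e^{-M-5r\delta}.
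\end{equation}
By (P4), the prior probability of \eqref{sep} is at least $\exp(-\frac{aK^3}{12}(1+C\varepsilon))$.

\smallskip
\emph{Step 2: reaching the target.} Restart from $\diag(\sqrt{\lambda_i})$, assuming \eqref{sep}. Let $\Lambda^*=\diag(\lambda_i^*)_{i\le r}$. After $\ell$ further layers the matrix has the block form
\[
\begin{pmatrix}(\Lambda^*)^{1/2}T_\ell&0\\ A_\ell&R_\ell\end{pmatrix},\qquad
T_\ell=T_{\ell-1}V^\ell_{11},\quad R_\ell=R_{\ell-1}V^\ell_{22},\quad A_\ell=A_{\ell-1}V^\ell_{11}+R_{\ell-1}V^\ell_{21},
\]
where the subscripts of $V^\ell$ now denote blocks and $A_0=0$. The matrices $\Sigma_\ell=T_\ell T_\ell^\top$ form a Wishart chain with $I\le\Sigma_0\le e^{CH}I$, and they determine the blocks $V^\ell_{11}$.

Change the law of this chain by Lemma \ref{lem:steer}, with $m=m_2$ and $\epsilon=e^{-C_3H}$. Keep the other blocks independent of it, with their prior law. The relative entropy is at most
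\[
C\big(rH^2/(\varepsilon a)+\varepsilon ar^3+r^2H\big)\le C\varepsilon aK^3 .
\]
For large $C_3$, with probability at least $0.9$,
\[
\|\Sigma_m-I\|_\op\le\min\{1,\ e^{-M}/(4r\lambda_1^*)\}.
\]
The squared singular values of the first $r$ rows are then within $e^{-M}/4$ of $\lambda^*$ in $\ell^1$.

For the other rows, $\E\|R_\ell\|^2\le b$. Moreover $A_mT_m^{-1}=\sum_{\ell\le m}R_{\ell-1}V^\ell_{21}T_\ell^{-1}$ is a sum of orthogonal terms, so
\[
\E\|A_mT_m^{-1}\|^2=\frac1N\sum_{\ell\le m}\E\|R_{\ell-1}\|^2\,\E\tr\Sigma_\ell^{-1}\le r\delta\,e^{4r\delta}b\le e^{5r\delta}b .
\]
Hence, with probability at least $0.7$, we have in addition $\|A_m\|^2+\|R_m\|^2\le30e^{5r\delta}b\le e^{-M}/4$. Appending rows to a matrix increases every squared singular value, and the increases sum to the squared norm of the new rows. So the final spectrum is within $e^{-M}/2$ of $\lambda^*$. By (P4), this has conditional prior probability at least $e^{-C\varepsilon aK^3}$. The Markov property concludes the proof. \qed

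\subsection{Proof of Theorem \ref{thm:oracle}}
Let $\mathcal E$ be the event of Theorem \ref{thm:prior}, with $\lambda_i^*=\lambda_i(B^*)$ for $i\le r$. Let $\MM_{\mathcal E}$ be the law of the data under $\Pi(\cdot|\mathcal E)$. Since $\MM\ge\Pi(\mathcal E)\MM_{\mathcal E}$,
\begin{equation}\label{barron}
\CR\le-\log\Pi(\mathcal E)+\KL(\MM^*\|\MM_{\mathcal E}).
\end{equation}
Under $\Pi(\cdot|\mathcal E)$ we can write $B=USU'^\top$, where $U,U'$ are Haar and independent of the rectangular diagonal matrix $S$ of singular values. Couple $B$ with $US^*U'^\top$, where $S^*$ is the corresponding matrix for $B^*$. By joint convexity of relative entropy and \eqref{lik},
\begin{align*}
\KL(\MM^*\|\MM_{\mathcal E})&\le\frac\beta2\sum_\mu\E\langle\Xi_\mu,U(S-S^*)U'^\top\rangle^2\\
&=\frac t2\,\E\sum_i\big(\sqrt{\lambda_i(B)}-\sqrt{\lambda_i(B^*)}\big)^2\le\frac t2\big(e^{-M}+\lambda_{>r}(B^*)\big).
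\end{align*}
Since $te^{-M}\le1$, the result follows. \qed

\subsection{Proofs of Theorem \ref{thm:mean} and Corollary \ref{cor:minimax}}
We have
\begin{equation}\label{Fexpl}
F(n)=-\E\log\int e^{\sqrt n\langle G,B-B^*\rangle-\frac n2\|B-B^*\|^2}\,\Pi(dB).
\end{equation}
Gaussian integration by parts gives $F'=\frac12\mse$, and likewise $(F^*)'=\frac12\mse^*$, as in \cite{Verdu}. We shall bound $F'(n)$ by a difference quotient.

Let $\Theta=\sqrt n\,UB^*U'^\top$ with $U,U'$ Haar, and let $Y=\Theta+G$. Draw $\mathbf V=(V^1,\dots,V^L)$ from its posterior $\nu_Y$ under the network, and put $\Gamma=I+n\bar Q$. Under the network, the columns of $Y$ are independent $\CN(0,\Gamma)$ given $\mathbf V$. By the Gibbs variational principle, minus the log-density of $\MM$ at $Y$ is, up to a constant, the minimum over laws $\nu$ of
\[
\E_\nu\Big[\frac d2\log\det\Gamma+\frac12\|\Gamma^{-1/2}Y\|^2\Big]+\KL(\nu\,\|\,\text{prior}).
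\]
The minimum is attained at $\nu_Y$.

Now take sample size $ne^s$ and observation $e^{s/2}\Theta+G$. As a trial law use the image of $\nu_Y$ under $V^\ell\mapsto e^{-s/(2L)}V^\ell$, which leaves $\Gamma$ unchanged. The Bartlett density is proportional to $e^{-N\|V\|^2/2}\prod_iV_{ii}^{N-i}$. With $\chi=N\sum_\ell\|V^\ell\|^2$, we obtain $F(ne^s)\le F(n)+\varphi(s)$ for all real $s$, where
\[
\varphi(s)=\frac{e^s-1}2\,\E\|\Gamma^{-1/2}\Theta\|^2+(e^{s/2}-1)\,\E\langle\Gamma^{-1}\Theta,G\rangle+\frac{e^{-s/L}-1}2\,\E\chi+\frac{NDs}2 .
\]
Equality holds at $s=0$, so $\varphi'(0)=\frac n2\mse(n)$.

The law of $(Y,\mathbf V)$ has relative entropy $\CR$ with respect to their joint law under the network. Under the latter, $\chi$ is chi-square with $NDL$ degrees of freedom, and $Z=\Gamma^{-1/2}Y$ is standard normal. The norm $\|Z\|_{(r)}=(\sum_{i\le r}s_i(Z)^2)^{1/2}$ is $1$-Lipschitz, with Gaussian mean at most $2\sqrt{rd}$. So (P4) and Gaussian concentration give
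\[
\E\chi\le C(NDL+\CR),\qquad \E\|Z\|_{(r)}^2\le C(rd+\CR).
\]
Let $E$ be the projection on the row space of $\Theta$. Then $\Gamma^{-1/2}\Theta=ZE-\Gamma^{-1/2}GE$, with $\Gamma\ge I$ and $\E\|GE\|^2\le rD$. Also $|\langle\Gamma^{-1}\Theta,G\rangle|\le\|\Gamma^{-1/2}\Theta\|\,\|GE\|$. Hence $|\varphi''|\le C\Lambda$ on $[-1,1]$, where $\Lambda=rd+D/a+\CR$. For $0<s\le1$ it follows that
\[
\frac{sn}2\,\mse(n)\le F(n)-F(ne^{-s})+Cs^2\Lambda\le\CR+F^*(n)-F^*(ne^{-s})+Cs^2\Lambda .
\]
The Bayes risk $\mse^*$ is nonincreasing, so $F^*(n)-F^*(ne^{-s})\le\frac{sn}2\mse^*(ne^{-s})$. This proves Theorem \ref{thm:mean}.

Under the hypotheses of the corollary, Theorem \ref{thm:oracle} gives $\CR\le C(r^3+M^3)=o(rd)$. Letting $s\to0$ slowly proves its first inequality. By scaling, the minimax risk equals $\mathfrak m/n$, where $\mathfrak m$ does not depend on $n$. Restricting to matrices supported on $r$ rows shows that $\mathfrak m\ge rd$. Finally $\mse^*(n')\le\mathfrak m/n'$ for every $n'$, since a Bayes risk is at most the minimax risk. \qed

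\subsection{Proof of Theorem \ref{thm:sharp}}
Here $K\to\infty$ and $K=o(D)$, hence $K=o(N)$. Put $w=K^4$.

\smallskip
\emph{Lower bound.} Consider the event
\[
\mathcal A=\Big\{\sum_{i>r}s_i(Y)^2\le(D-r)d+w\sqrt{Dd},\quad s_r(Y)\ge\tfrac23\sqrt n\,s_r(B^*)\Big\}.
\]
We have $ns_r(B^*)^2\ge c_0nDd/r$. This is much larger than $d$, and also than $K^3$, because $r^4=o(nDd)$ and $nDd\ge e^M$. Under $\MM^*$, the sum in $\mathcal A$ is bounded by a chi-square variable with $(D-r)d$ degrees of freedom. With (P2), this gives $\MM^*(\mathcal A)\to1$. By Lemma \ref{lem:test} and (P2),
\begin{equation}\label{MA}
\MM(\mathcal A)\le\Pi(\mathcal B)+Ce^{-w}+Ce^{-cnDd/r},\qquad
\mathcal B=\big\{\lambda_r(B)\ge c/r,\ \ \lambda_{>r}(B)\le Crw\,e^{-M}\big\}.
\end{equation}

Let $\Delta_i$ be the distance of row $i$ of $B/\sqrt d$ from the span of the preceding rows. By Proposition \ref{prop:rep}, the $\Delta_i^2$ are independent and distributed as $\bar V_{ii}^2\,\chi^2_{d-i+1}/d$, with independent factors.

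Condition on the singular values. In the basis of right singular vectors, row $i$ of $B/\sqrt d$ is $(\xi_i\Lambda_r^{1/2},z_i)$, where $\Lambda_r=\diag(\lambda_j(B))_{j\le r}$. The $\xi_i/\sqrt D$ are the rows of a uniform $D\times r$ frame, and $\E|z_i|^2=\lambda_{>r}(B)$. Let $\Omega$ be the matrix with rows $\xi_1,\dots,\xi_r$. By (P3) and Markov's inequality, with probability at least $1/2$,
\[
\|\Omega^{-1}\|_\op\le C\sqrt r,\qquad\sum_{i\le K}|\xi_i|^2\le8Kr,\qquad\sum_{i\le K}|z_i|^2\le8K\lambda_{>r}(B).
\]
On this event $\Delta_i^2\ge c\lambda_r(B)/r$ for $i\le r$. For $r<i\le K$, subtracting from row $i$ the combination $\xi_i\Omega^{-1}$ of the first $r$ rows gives $\Delta_i^2\le CK^4\lambda_{>r}(B)$. Hence, with $u=M/a$,
\[
\Pi(\mathcal B)\le2\prod_{i\le r}\PP(\Delta_i^2\ge K^{-C})\prod_{r<i\le u}\PP(\Delta_i^2\le K^Ce^{-M}).
\]
Apply Markov's inequality to $\Delta_i^{\,i}$ in the first product and to $\Delta_i^{-(u-i)}$ in the second. Since $K=o(d)$, each chi-square factor contributes at most $e^{CK}$. By \eqref{tilt} and \eqref{taulin},
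\begin{align*}
-\log\Pi(\mathcal B)&\ge\frac12\sum_{i\le r}\int_0^i\tau+\frac12\sum_{r<i\le u}\int_i^u(M-\tau)-CK^2\log K\\
&=\frac a{12}\big[r^3+(u-r)_+^3\big]+o(K^3).
\end{align*}
The main term is of order $K^3$, so the last two terms in \eqref{MA} are negligible. The lower bound follows from (P4).

\smallskip
\emph{Upper bound.} Let $r=o(M)$, so that $\varepsilon\to0$ and $aK^3\sim M^3/a^2$. Use \eqref{barron}, taking for $\mathcal E$ the event of Theorem \ref{thm:prior} with $M$ increased by a large constant. In the coupling that follows \eqref{barron}, condition on $S$ and on the first $r$ columns of $U$ and $U'$. The conditional relative entropy splits into two terms. The first $r$ singular values contribute
\[
\frac{nDd}2\sum_{i\le r}\big(\sqrt{\lambda_i(B)}-\sqrt{\lambda_i(B^*)}\big)^2\le\frac{nDd\,e^{-2M}}{\lambda_r(B^*)}\le Cr .
\]
The rest of $\sqrt nB$ is an orthogonally invariant $(D-r)\times(d-r)$ matrix, whose squared norm is a small multiple of $\sqrt{Dd}$. It contributes $O(1)$ by Lemma \ref{lem:contig}. So $\CR\le(1+o(1))M^3/(12a^2)$.

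\smallskip
\emph{The posterior.} Draw $Y$ from $\MM^*$, and then $B$ from the posterior of the network. This pair has relative entropy $\CR=o(w)$ with respect to its joint law under the network. Under the latter, the event $\{Y\in\mathcal A,\ \lambda_{>r}(B)>Crw\,e^{-M}\}$ has probability at most $Ce^{-w}$, by Lemma \ref{lem:test}. By (P4), its probability under the former tends to zero. To conclude, use $\MM^*(\mathcal A)\to1$, $rw=o(M^6)$ and invariance. \qed

\subsection{Proofs of Theorem \ref{thm:evidence} and Corollary \ref{cor:depth}}
Write $u=\tau^{-1}(M)$. From \eqref{defp}, $p(M)$ is comparable to $rd+\min(u,D)\min(u,d)$, with universal constants. For the lower bound, either $\min(u,D)\le8r$, or it suffices to keep the indices $r<i\le\min(u,D)/2$. Since $\tau^{-1}$ is concave and $\tau^{-1}(0)>0$, we get $p(2M)\le Cp(M/2)$. Hence
\begin{equation}\label{doubling}
rdM\le Mp(2M)\le C\CF(M),\qquad \CF((1\pm\eta)M)=(1+O(\eta))\CF(M)\quad(0<\eta<1).
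\end{equation}
By \eqref{taubd}, $\int_0^r\tau_+\le Car^2$. So (ii) gives $\CF(M)\le CDdM=e^{o(M)}$.

\smallskip
\emph{Step 1: removing the noise.} Let $\CZ(n)=\E_\Pi\exp(-\frac n2\|B-B^*\|^2)$ and $n'=n/(2\sqrt{Dd})$. We claim that
\begin{equation}\label{sandwich}
-\log\CZ(n')-\tfrac14\le F(n)\le-\log\CZ(n).
\end{equation}
The upper bound is Jensen's inequality in $G$, applied to \eqref{Fexpl}. For the lower bound, apply (P4) to $-\frac h2\|Y-\sqrt nB^*\|^2$. This gives
\[
F(n)\ge-\log\CZ\Big(\frac{nh}{1+h}\Big)-\frac{Dd}2\big(h-\log(1+h)\big),
\]
and we take $h=(Dd)^{-1/2}$. Note that $\log n'=M-o(M)$.

Let $q_1\ge\dots\ge q_D$ be the eigenvalues of $\bar Q$. Put $\Gamma=I+n\bar Q$ and $\gamma_j=1+nq_j$. Integrating out $Z$,
\begin{equation}\label{Zmix}
\CZ(n)=\E\Big[\det\Gamma^{-d/2}\exp\Big(-\frac n2\tr B^{*\top}\Gamma^{-1}B^*\Big)\Big].
\end{equation}
The trace lies between $s_r(B^*)^2$ and $s_1(B^*)^2$ times $\tr U^\top\Gamma^{-1}U$, where $U$ is the $D\times r$ matrix of left singular vectors of $B^*$. By invariance we may take $U=G(G^\top G)^{-1/2}$, where $G$ now denotes an independent $D\times r$ standard normal matrix. Fix a small $\eta>0$.

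\smallskip
\emph{Step 2: upper bound on $\CZ$.} In this step $n$ stands for $n'$, and $\sigma=s_r(B^*)^2$. We have $\tr U^\top\Gamma^{-1}U\ge1/\gamma_r$. So the event $\{q_r<e^{-\eta M}\}$ contributes at most $\exp(-e^{\eta M/2})$ to \eqref{Zmix}, which is negligible compared with $e^{-\CF(M)}$.

With probability at least $1/2$, independently of $U$, we have $\|G\|_\op^2\le CD$. Therefore
\[
\E_U\,e^{-\frac{n\sigma}2\tr U^\top\Gamma^{-1}U}\le2\,\E_G\,e^{-\frac{n\sigma}{2CD}\tr G^\top\Gamma^{-1}G}\le2\Big(\frac{n\sigma}{CD}\Big)^{-rD/2}\det\Gamma^{r/2}.
\]
Given the spectrum of $\bar Q$, (P3) shows that $\min_{i\le r}\bar V_{ii}^2\ge cq_r/(rD)$ with probability at least $1/2$. The Cauchy--Binet formula gives $\det\Gamma\ge\prod_i(1+n\bar V_{ii}^2)$. So, for large $n$, the event $\{q_r\ge e^{-\eta M}\}$ contributes at most
\[
4\Big(\frac{n\sigma}{CD}\Big)^{-\frac{rD}2}\big(ne^{-2\eta M}\big)^{-\frac{r(d-r)}2}\prod_{i\le r}\PP\big(\bar V_{ii}^2\ge e^{-2\eta M}\big)\prod_{i>r}\E\big(1+n\bar V_{ii}^2\big)^{-\frac{d-r}2}.
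\]
By \eqref{tilt} with $u=\tau^{-1}(0)$, the $i$th probability is at most $\exp(\eta Mi-\frac12\int_0^i\tau_+)$. For $i>r$ and any $u\in[i,i+d-r]$ with $u<N+1$, the $i$th expectation is at most
\[
\E(n\bar V_{ii}^2)^{-(u-i)/2}=\exp\Big(-\frac12\int_i^u(\log n-\tau)\Big).
\]
Optimize over $u$. Then \eqref{doubling} and \eqref{sandwich} give $F\ge(1-C\eta-o(1))\CF(M)$.

\smallskip
\emph{Step 3: lower bound on $\CZ$.} Now let $\sigma=s_1(B^*)^2$, and work in the eigenbasis of $\Gamma$. With probability at least $1/2$, the first $r$ rows of $G$ have smallest singular value at least $c/\sqrt r$. In that case $\tr U^\top\Gamma^{-1}U\le r/\gamma_r+Cr\sum_{j>r}|G_j|^2/\gamma_j$, where $G_j$ is row $j$. Integrating over these rows,
\begin{equation}\label{Zlow}
\CZ(n)\ge\frac12\,\E\Big[e^{-rn\sigma/(2\gamma_r)}\prod_{j\le r}\gamma_j^{-d/2}\prod_{j>r}(\gamma_j+Crn\sigma)^{-r/2}\,\gamma_j^{-(d-r)/2}\Big].
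\end{equation}

Let $M_+=(1+\eta)M$ and $\hat u=\tau^{-1}(M_+)$. Let $\omega=\log(2d)+(ra)^{2/3}$ and $u_*=\tau^{-1}(-\zeta\omega)$, where $\zeta$ is a large constant. Give every $(V^\ell_{ii})^2$ the law $\mu_{u_i}$, where
\[
u_i=u_*\quad(i\le r),\qquad u_i=\max\{i,\min(\hat u,i+d-r)\}\quad(i>r).
\]
The sequence $(u_i)$ is nondecreasing. By (i)--(iii), $\omega=o(M)$ and $\omega\le C\min(ad,L)$. So \eqref{taubd} gives $|u_*|\le C_\zeta d$. By \eqref{tilt}, the relative entropy of the change is at most
\begin{equation}\label{KLev}
\frac12\sum_{i\le r}\int_0^i\tau_++\frac12\sum_{i>r}\int_i^{u_i}\big(\tau(u_i)-\tau\big)+o(rdM).
\end{equation}

Let $k=\min\{D,\max(r,\lceil\hat u\rceil)\}$. The entries of index above $k$ are unchanged. By \eqref{taubd}, $\tau(u)\ge a(u-1)$, so $ka\le CM$. By (iii) and \eqref{taubd}, $N+1-u_i\ge cN$ for $i\le k$. If $k<D$, then $1-k/N\le e^{-M_+/L}$.

Put $w_i=\exp(-\min\{\tau(u_i),M_+\}/L)$, which is bounded away from zero by (iii). Lemma \ref{lem:paths}(a) can be applied in two ways. First, it applies directly with $A_j=1$ and $w=w_ie^{C/N}$, at the price of a factor $e^{Ca}$. Second, it applies with $w=w_i$ conditionally on the diagonal entries of index at most $k$. In that case $\log A_j$ is twice the maximal absolute value of the centred partial sums of $\log(V^\ell_{jj})^2$, and Doob's inequality gives $\E\log A_j\le C\sqrt a$. The same two choices work in part (b), because $N+1-u_*>N\ge3$.

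Since $\min(a,k\sqrt a)\le(ka)^{2/3}$, Markov's inequality and a union bound give
\begin{align*}
\log\sum_{j\ge i}q_j&\le-\min\{\tau(u_i),M_+\}+O_P\big(\log(2d)+M^{2/3}\big)\qquad\text{for all } i\le\min(k+1,D),\\
\log q_r&\ge\zeta\omega-O_P(\omega),
\end{align*}
where the $O_P$ terms are uniform in $\zeta$. Choose $\zeta$ large. Then, with probability at least $1-\eta$ under the new law, we have $q_r\ge\sigma$, and the first bound holds with an error $o(M)$.

On this event $\gamma_j\le e^{M+o(M)}$ for all $j$. So the factors in \eqref{Zlow} other than the $\gamma_j^{-(d-r)/2}$ have product at least
\[
\exp\big(-\tfrac12r(D+d-r)M-o(rdM)\big).
\]
The indices $j>r$ with $u_j\ge\hat u$ satisfy $\sum_j\log\gamma_j\le e^{-\eta M+o(M)}\le1/d$. For each other $j>r$ we have $u_j-j=d-r$, so
\[
\frac{d-r}2\log\gamma_j\le\frac{u_j-j}2\big(M_+-\tau(u_j)+1\big).
\]
Added to \eqref{KLev}, these costs total at most $\CF(M_+)+o(M)\,p(M_+)$. By (P4), \eqref{doubling} and \eqref{sandwich}, we get $F\le(1+C\eta+o(1))\CF(M)$. Letting $\eta\to0$ proves the theorem.

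\smallskip
In the setting of Corollary \ref{cor:depth}, the theorem and \eqref{taulin} give
\[
\frac{F(n)}{\log n}\to\frac{r(D+d-r)}2+\frac\alpha4\sum_{i\le r}i^2+\frac12\sum_{i=r+1}^D\int_i^{i+d-r}(1-\alpha u)_+\,du .
\]
The limit is convex in $\alpha$. For $1/\alpha\le D+1$, its derivative is $\frac14[\sum_{i\le r}i^2-\sum_{i>r}(\alpha^{-2}-i^2)_+]$. This changes sign strictly at $\alpha=1/v_r$, and $r+1<v_r<2r+1\le D+1$. For $r=1$ the equation is $v^2-4=1$. For large $r$, comparing sums with integrals gives $\frac23v^3=rv^2+O(r^2)$, so $v_r\sim3r/2$. \qed

\appendix
\section{Standard facts}\label{appA}

For the classical statements in (P1)--(P3) see \cite{Muirhead,DS,Edelman}.

\begin{enumerate}[label=(P\arabic*)]
\item \emph{Wishart matrices.} If $Q\sim\CW_\nu(\Sigma)$ in dimension $r<\nu-1$, then $\E Q^{-1}=\frac\nu{\nu-r-1}\Sigma^{-1}$, and
\[
\KL\big(\CW_\nu(\Sigma')\|\CW_\nu(\Sigma)\big)=\frac\nu2\big[\tr\Sigma^{-1}\Sigma'-r-\log\det\Sigma^{-1}\Sigma'\big].
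\]
For $N'\ge N\ge2r+2$,
\[
\KL\big(\CW_{N'}(I)\|\CW_N(\Sigma)\big)\le\KL\big(\CW_N(I)\|\CW_N(\Sigma)\big)+2r^2\log(N'/N).
\]
To prove the last bound, note that $\log d\CW_N(I)/d\CW_N(\Sigma)$ is affine in $Q$, so it suffices to take $\Sigma=I$. With respect to a fixed measure, $\CW_\nu(I)$ has density $c_\nu e^{-\nu g(Q)/2}$, where $g(Q)=\tr Q-r-\log\det Q\ge0$. So the likelihood ratio is at most $c_{N'}/c_N$. Finally, $\partial_\nu\log c_\nu=\frac12\E g(Q)\le\frac12(\E\tr Q^{-1}-r)\le2r^2/\nu$.

\item \emph{Gaussian matrices.} Let $G$ be $p\times q$ standard normal, with $p\le q$. Then $\E\|G\|_\op\le2\sqrt q$. With probability at least $1-2e^{-x^2/2}$, all $p$ singular values are within $\sqrt p+x$ of $\sqrt q$. Also $\PP(s_p(G)\le x/\sqrt p)\le Cx$.

\item \emph{Uniform frames.} If $G$ is $D\times r$ standard normal, then $G(G^\top G)^{-1/2}$ is a uniform frame, independent of $G^\top G$. By (P2), its upper $r\times r$ block has smallest singular value at least $c/\sqrt{rD}$ with probability at least $3/4$.

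\item \emph{Entropy inequalities.} For probability measures $\mathbb Q,\mathbb P$, a function $\varphi$ and an event $A$,
\[
\E_{\mathbb Q}\varphi\le\KL(\mathbb Q\|\mathbb P)+\log\E_{\mathbb P}e^\varphi,\qquad \mathbb Q(A)\log\frac1{\mathbb P(A)}\le\KL(\mathbb Q\|\mathbb P)+\log2 .
\]
\end{enumerate}

\section{Two results on matrices in Gaussian noise}

\begin{lemma}\label{lem:test}
Let $1\le r<D\le d$ and $w\ge1$. Let $\Theta$ be a fixed $D\times d$ matrix and let $G$ be standard normal. With probability at least $1-Ce^{-w}$,
\[
\sum_{i>r}s_i(\Theta+G)^2\ge(D-r)d+\frac12\sum_{i>r}s_i(\Theta)^2-Crw\sqrt{Dd}.
\]
\end{lemma}

\begin{proof}
Let $\Theta'$ be $\Theta$ minus its best approximation of rank $r$. Let $E$ be the projection on the row space of $\Theta$. By (P2) and the usual tail bounds, with the stated probability,
\[
|\tr(GG^\top-dI)|+\|GG^\top-dI\|_\op\le Cw\sqrt{Dd},\quad |\langle\Theta',G\rangle|\le C\sqrt w\,\|\Theta'\|,\quad\|GE\|_\op\le C\sqrt{wD}.
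\]
The left side of the claim is the minimum of $\|J(\Theta+G)\|^2$ over orthogonal projections $J$ of rank $D-r$. For each such $J$ we have $\|JG\|^2\ge(D-r)d-Crw\sqrt{Dd}$ and $\|J\Theta\|\ge\|\Theta'\|$. The matrix $J\Theta-\Theta'$ has rank at most $2r$ and norm at most $2\|J\Theta\|$, and its rows lie in the range of $E$. Hence
\[
2|\langle J\Theta,G\rangle|\le C\sqrt{rwD}\,\|J\Theta\|\le\tfrac12\|J\Theta\|^2+CrwD .
\]
Expanding $\|J(\Theta+G)\|^2$ gives the result.
\end{proof}

The next proof combines a second moment computation as in \cite{MRZ} with Talagrand's convexity argument for lower tails of partition functions \cite{Talagrand}.

\begin{lemma}\label{lem:contig}
Let $\Theta=USU'^\top$ be a $p\times q$ matrix, with $S$ fixed and $U,U'$ independent Haar. If $\|S\|^2\le c\sqrt{pq}$, then $\KL(\mathrm{Law}(G)\,\|\,\mathrm{Law}(\Theta+G))\le C$.
\end{lemma}

\begin{proof}
Let $\theta_i$ be the singular values of $S$, and let $\tilde\Theta$ be an independent copy of $\Theta$. Then $\xi=\langle\Theta,\tilde\Theta\rangle$ has the law of $\sum_{i,j}\theta_i\theta_jU_{ij}U'_{ij}$. Realize $U'$ as the polar factor of a standard normal matrix, whose conditional mean given $U'$ is $\alpha U'$ with $\alpha\ge c\sqrt q$. Jensen's inequality, used twice, gives
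\[
\E e^{2\xi}\le\E\exp\Big(\frac Cq\sum_{i,j}\theta_i^2\theta_j^2U_{ij}^2\Big)\le\E\exp\Big(\frac{C\|S\|^4}qU_{11}^2\Big)\le2 .
\]
The likelihood ratio $\mathcal L(G)=\E_\Theta e^{\langle\Theta,G\rangle-\|S\|^2/2}$ satisfies $\E\mathcal L=1$, $\E\mathcal L^2=\E e^\xi\le2$ and $\E\|\nabla\mathcal L\|^2=\E\xi e^\xi\le2$. By the Paley--Zygmund and Markov inequalities, there is a set $A$ of Gaussian measure at least $1/16$ on which $\mathcal L\ge1/2$ and $\|\nabla\log\mathcal L\|\le12$. Since $\log\mathcal L$ is convex,
\[
-\log\mathcal L(G)\le\log2+12\,\mathrm{dist}(G,A).
\]
By Gaussian concentration, the right side has bounded expectation.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alquier} P. Alquier. Bayesian methods for low-rank matrix estimation: short survey and theoretical study. \emph{Algorithmic Learning Theory}, 2013.

\bibitem{Aoyagi} M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. \emph{Neural Networks} 172, 2024.

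\bibitem{AW} M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. \emph{Neural Networks} 18, 2005.

\bibitem{Arora} S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. \emph{NeurIPS}, 2019.

\bibitem{Barron} A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, Oxford University Press.

\bibitem{BGIPR} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore and P. Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. arXiv:2406.03260, 2024.

\bibitem{BLR} F. Bassetti, L. Ladelli and P. Rotondo. Proportional infinite-width infinite-depth limit for deep linear neural networks. arXiv preprint, November 2024.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.

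\bibitem{Edelman} A. Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9, 1988.

\bibitem{GD} M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{Gawade} P. Gawade, K. Fischer, G. Wolf and E. Szczurek. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.

\bibitem{Hanin} B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.

\bibitem{HJ} B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

\bibitem{HaninNica} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.

\bibitem{HP} B. Hanin and G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. \emph{Geom. Funct. Anal.} 31, 2021.

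\bibitem{HZ} B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. \emph{Proc. Natl. Acad. Sci. USA} 120, 2023.

\bibitem{Lee} J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR}, 2018.

\bibitem{LR} S. Pepin Lehalleur and R. Rim\'anyi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv preprint, 2024.

\bibitem{LNR} M. Li, M. Nica and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.

\bibitem{LS} Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. \emph{Phys. Rev. X} 11, 2021.

\bibitem{MK} T. Matsuda and F. Komaki. Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika} 102, 2015.

\bibitem{MRZ} A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. \emph{NeurIPS}, 2015.

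\bibitem{Muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{Neal} R. M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem{Newman} C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm. Math. Phys.} 103, 1986.

\bibitem{Talagrand} M. Talagrand. \emph{Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.

\bibitem{Tian} J. Tian. Small-ball asymptotics of Gaussian matrix products: open Fermi shells and the Grassmannian. arXiv:2611.22414, 2026.

\bibitem{Verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{Watanabe} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
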